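# A Spectral Approach for Learning Mixtures of Logit Models in Polynomial Time under Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators of mixed logit demand must search a high-dimensional space of tastes, and this search is computationally hard. We show that demand can nevertheless be learned in polynomial time. The offered products are drawn independently from an arbitrary, unknown distribution of bounded feature vectors. Each customer makes one choice, and the data include choices among three products. For a latent class logit model, our algorithm's time and sample size are polynomial jointly in the number of classes, the number of features, the offer-set size, the magnitude of the tastes, and the inverse accuracy. The classes need not be separated, linearly independent, or identifiable. The guarantee also covers consideration-set types with a margin, continuous mixing distributions of moderate effective rank, and contaminated populations. Under a standard cryptographic assumption, no such algorithm exists if triples are replaced by pairs, or if the mixing distribution is unrestricted.

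*Key words*: mixture of logit, polynomial-time learning, spectral methods, consideration sets

## 1. Introduction

The mixture of logit models is the standard description of demand from customers with heterogeneous tastes. Jagabathula, Subramanian, and Venkataraman (2020), hereafter JSV, showed how to fit it without a parametric family or a grid of tastes. Their conditional gradient method adds one customer type per iteration, and a main argument for it is that it copes with many product features. Its convergence rate, however, assumes that each *support finding step* is solved to near optimality. That step is a nonconvex problem, which they generally attack by local search.

This leaves a basic question. Can mixed logit demand provably be learned with effort polynomial in both the number of features and the number of customer types?

Existing guarantees for related mixtures rely on Gaussian features, or on a known density and nondegenerate components. Actual product features are discrete, skewed, and dependent. For such features the outlook seems poor, because a pairwise choice probability is an average of smoothed halfspaces, and such averages are cryptographically hard to learn.

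We show that this obstacle disappears once three randomly drawn products are offered. The argument rests on two observations.

First, the event that product 1 beats products 2 and 3 compares two independent products with the same threshold. Choice data therefore reveal a *covariance operator* of the customers' threshold functions. Different types cannot cancel in a covariance, as they can in an average. Hence any polynomial-dimensional space of functions can be compressed while keeping what is relevant to the population.

Second, for a taste direction $\theta$, the wave $e^{i\xi\theta^\top z}$ can be reached from the constant function by raising the frequency $\xi$ in small steps. Each step is nearly a multiplication by an affine function, and it nearly preserves norms. Alternating multiplication with compression follows these paths for all types at once, without finding any type. The errors add up along the path instead of multiplying.

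**Summary of key results.**

1. *A distribution-free polynomial-time algorithm.* We predict choice probabilities to error $\varepsilon$ in time $(DnBK/\varepsilon)^{O(1)}$. Here $D$ is the number of features, $n$ is the offer-set size, $B$ measures the sharpness of preferences, and $K$ is the effective rank of the population (Theorem 1).

2. *Latent classes, boundary types, and factor models.* The theorem covers every $K$-class logit model, even when $K$ far exceeds $D$. It also covers JSV's boundary types under a margin or density condition, and arbitrary taste distributions on unknown low-dimensional subspaces (Corollaries 1 and 2).

3. *Matching barriers.* Assume that learning parity with noise is hard. Then the result fails for pairs, for unrestricted effective rank, and for products that are exchangeable but dependent (Theorem 2).

The algorithm returns a demand predictor and not a mixing distribution. The exponents delivered by our proof are very large, so the contribution is a theorem about tractability and not a tuned procedure.

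## 2. Relevant literature

**Estimation of logit mixtures.** Fox et al. (2011) fit weights on a grid whose size is exponential in $D$. JSV replace the grid by the support finding step. Li et al. (2026) give statistical rates for binary logit mixtures and prove convergence of a particle method with sufficiently many particles. Hu et al. (2022) obtain guarantees from repeated choices by each customer.

Without features, Oh and Shah (2014) learn mixtures under incoherence conditions, and Chierichetti et al. (2018) learn uniform mixtures of two logit models. The latter paper shows that triples can identify a model that pairs cannot, as do Cherapanamjeri et al. (2025) for the probit model. Our separation between pairs and triples concerns computation instead of identification.

**Algorithms for high-dimensional mixtures.** Sedghi et al. (2016) learn mixtures of generalized linear models from a known feature density, under nondegeneracy conditions. For separated mixtures of linear classifiers with Gaussian features, the algorithms of Chen et al. (2022) are superpolynomial in the number of components. Diakonikolas et al. (2023) prove a corresponding statistical query lower bound. Kernel methods allow arbitrary features but take time exponential in $B$ (Shalev-Shwartz et al. 2011).

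The pattern of enlarging a subspace and compressing it with a positive semidefinite matrix comes from Liu and Li (2022) and Diakonikolas and Kane (2024). Our second stage is an instance of it, in the tensor-train format of Oseledets (2011). Positive ReLU networks have recently been learned in fully polynomial time under Gaussian inputs (Diakonikolas et al. 2026, Zheng 2026). Livni et al. (2013) grow function spaces by multiplying with linear functions. What we add is continuation in frequency, with the compression error controlled by the choice covariance. This needs no moment identities and so applies to every feature distribution. We know of no earlier guarantee for logit mixtures that is both distribution-free and polynomial in $D$, $K$, and $B$.

**Hardness.** Klivans and Sherstov (2009) and Daniely and Vardi (2021) prove cryptographic hardness for combinations of halfspaces. Our reduction for pairs adapts the classical representation of parity by alternating thresholds (Hajnal et al. 1993). The reduction for triples uses discrete Gaussian smoothing, as in Micciancio and Regev (2007).

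## 3. Problem Setup and Formulation

A product is described by a feature vector $z$ in the unit ball of $\mathbb R^D$. An offer-set $S=(z_1,\dots,z_n)$ consists of independent draws from an unknown distribution $\mu$. Norms and inner products of functions are those of $L^2(\mu)$ or its tensor powers.

A *linear type* is a pair $(\theta,\sigma)$ with $\|\theta\|\le1$ and $0\le\sigma\le1$. It assigns utilities
$$U_j=\theta^\top z_j+\sigma G_j,$$
where the $G_j$ are independent standard Gumbel variables, centered to have mean zero. In particular, $\mathbb E U_j^2\le 1+\pi^2/6<3$. When $\sigma>0$, this is the logit model with taste vector $\omega=\theta/\sigma$. When $\sigma=0$, it is a boundary type in the sense of JSV.

A *general type* assigns independent random utilities whose laws depend on the product's features in an arbitrary way. Any fixed ranking is an example. Ties are broken by attaching an independent uniform tag to each utility. A *population* $Q$ is a distribution over types. Each observation comes from a new customer, drawn independently of the offer-set, who takes the option of highest utility.

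We observe choices $y$ from offer-sets of size 3 and of size $n\ge3$. In a triple, the customer must take one of the three products. The size-$n$ offer-sets may also contain a no-purchase option. Its utility has any type-dependent law and is independent of everything else given the type.

Let $g_j(S)=\Pr(y=j\mid S)$ for offer-sets of size $n$. We evaluate a predictor by the out-of-sample version of JSV's squared loss:
$$\mathrm{err}(\hat g)^2=\mathbb E\sum_{j=1}^n\big(\hat g_j(S)-g_j(S)\big)^2 .$$
The expectation is over the data, the algorithm's randomness, and a fresh offer-set.

### 3.1. Two measures of complexity

**Definition 1 (Resolution).** A population of linear types has *resolution* $B$ if $\Pr(|U-U'|\le s)\le Bs$ for all $s>0$. Here $U$ and $U'$ are one random customer's utilities for two independent products.

Logit types with $\|\omega\|\le B$, where $B\ge1$, have resolution $B$ for every $\mu$. To see this, take $(\theta,\sigma)=(\omega/B,1/B)$ and recall that the logistic density is at most $1/4$. Boundary types have resolution $2B$ if $\theta^\top z$ has a density bounded by $B$.

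Fix a type. The *percentile* $R$ of a product is the conditional probability that an independent product receives a lower tagged utility. It is uniform on $[0,1]$. Define the *threshold functions*
$$h_q(z)=\Pr(R\le q\mid \text{type},z),\qquad 0\le q\le1 .$$
They increase from $h_0=0$ to $h_1=1$, and $h_q$ has mean $q$. Consequently,
$$\|h_q-h_{q'}\|^2\le|q-q'|.\tag{1}$$

The kernel
$$\rho_Q(z,z')=\mathbb E_Q\int_0^1h_q(z)h_q(z')\,dq$$
is the probability that a random third product beats both $z$ and $z'$. It defines a positive semidefinite operator with trace at most one.

**Definition 2 (Effective rank).** The number $\mathrm{rank}_\eta(Q)$ is the least $K$ such that the eigenvalues of $\rho_Q$ after the $K$ largest sum to at most $\eta$. Equivalently, it is the least dimension of a subspace $X$ with $\mathbb E_Q\int_0^1\mathrm{dist}(h_q,X)^2dq\le\eta$.

**Proposition 1.** *Let $0<\eta<1$, and let $\mu$ be arbitrary.*

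*(i) If $Q$ has $K_0$ types, then $\mathrm{rank}_\eta(Q)\le K_0\lceil1/\eta\rceil$.*

*(ii) Suppose that $Q$ has resolution $B$, and that each of its types is within Euclidean distance $\eta^{3/2}/(32B)$ of one of $K_0$ fixed linear types. Then $\mathrm{rank}_\eta(Q)\le K_0\lceil4/\eta\rceil$.*

### 3.2. Our approach: choices reveal a covariance

Let $R_0$ be the percentile of the no-purchase utility among product utilities. Put $p_0(q)=\Pr(R_0\le q\mid\text{type})$. When there is no such option, set $R_0=0$ and $p_0=1$.

**Lemma 1.** *If $2m<n$ and $\phi,\psi\in L^2(\mu^m)$, then*
$$\mathbb E\big[\mathbf 1\{y=1\}\,\phi(z_2,\dots,z_{m+1})\,\psi(z_{m+2},\dots,z_{2m+1})\big]
=\mathbb E_Q\int_0^1p_0(q)\,q^{\,n-1-2m}\langle h_q^{\otimes m},\phi\rangle\langle h_q^{\otimes m},\psi\rangle\,dq.\tag{2}$$

The left side can be estimated by a sample average. The right side is a positive semidefinite form with trace at most one. For triples and $m=1$, it equals $\langle\phi,\rho_Q\psi\rangle$.

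## 4. Spectral algorithm for predicting demand

We first suppose that $\mu$ is uniform on a known list of $P$ products, so that functions of $z$ are vectors in $\mathbb R^P$. The algorithm has three parameters: a number of rounds $M$, a retained dimension $L$, and a batch size $N$. None of them will depend on $P$.

The subroutine $\mathsf{Compress}(W)$ takes a subspace $W\subseteq L^2(\mu^m)$ with an orthonormal basis. It estimates the matrix of the form (2) from $N$ fresh observations, using triples if $m=1$ and size-$n$ offer-sets otherwise. It symmetrizes the estimate and returns the span of the eigenvectors of its $L$ largest eigenvalues. If $\dim W\le L$, it returns $W$.

**Algorithm 1** Spectral continuation

1. Let $V_0$ be the space of constant functions.
2. For $k=1,\dots,M$:
   - set $W_k=\mathrm{span}\{v\ell: v\in V_{k-1},\ \ell\text{ an affine function of }z\}$ (expansion step);
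   - set $V_k=\mathsf{Compress}(W_k)$ (compression step).
3. Put $V=Y_1=V_M$ and $m^*=\lfloor(n-1)/2\rfloor$. For $m=2,\dots,m^*$, set $Y_m=\mathsf{Compress}(Y_{m-1}\otimes V)$.
4. Put $Z=V\otimes Y_{m^*}\otimes Y_{m^*}$, with one more factor $V$ if $n$ is even.
5. For each element $\phi$ of an orthonormal basis of $Z$, let $\hat c_\phi$ be the average of $\mathbf 1\{y=1\}\phi(S)$ over $N$ fresh size-$n$ observations. Set $\hat g_1=\sum_\phi\hat c_\phi\phi$.
6. **Output:** compute $\hat g_j(S)$ by exchanging products $1$ and $j$. Project the resulting vector onto $\{p\ge0:\sum_jp_j\le1\}$.

### 4.1. Implementation Details

**Unknown feature distribution.** To predict at an offer-set $S$, we form a list of $P$ products. It contains the products in the training data, those in $S$, and further products taken from other observed offer-sets. We shuffle the list and run Algorithm 1 with the uniform distribution on it. The proof shows that a polynomial $P$ suffices.

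**Cost.** Every space in the algorithm has dimension at most $(D+1)L^4$. A basis of $Y_m$ is stored through its coefficients in the tensor basis of $Y_{m-1}\otimes V$, and is evaluated recursively. The work is therefore polynomial in $D,n,M,L,N$, and $P$. We count arithmetic operations and treat eigendecompositions as exact.

## 5. Theoretical analysis of the algorithm

### 5.1. Accuracy and running time

**Theorem 1 (Polynomial-time learning for arbitrary features).** *There is an absolute constant $C$ with the following property. Let $n\ge3$, $B\ge1$, $K\ge1$, and $0<\varepsilon<1$, and put $\eta=(\varepsilon/(nB))^C$. Let $\mu$ be any distribution on the unit ball of $\mathbb R^D$. Suppose that*
$$Q=(1-\beta)Q_0+\beta Q_1,\qquad 0\le\beta\le\tfrac12,$$
*where $Q_0$ is a population of linear types with resolution $B$ and $\mathrm{rank}_\eta(Q_0)\le K$, and $Q_1$ is any population of general types.*

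*Given only $D,n,B,K,\varepsilon$ and the data, the algorithm of Section 4 achieves*
$$\mathrm{err}(\hat g)\le\beta+\varepsilon .$$
*It uses $(DnBK/\varepsilon)^{O(1)}$ observations, and as many operations per prediction.*

The proof is in Appendix A.2, and we outline it here. For each type, we follow the functions $e_\xi(z)=\mathbb E[e^{i\xi U}\mid \text{type},z]$. An expansion step advances the frequency by a small amount $u$. It adds an error of order $u^2$ and multiplies the existing error by only $1+O(u^2)$.

A compression step discards directions in which the choice covariance is small. The threshold functions have small components in those directions. So does $e_\xi$, because it is a superposition of threshold functions. After $M$ rounds, Fourier inversion shows that $V$ nearly contains the threshold functions themselves. Steps 3–5 assemble choice probabilities from their products.

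**Remark.** Triples may be replaced by forced choices among any fixed number $n_0\ge3$ of products, with exponents that depend on $n_0$. The only change needed is noted after Lemma 3. For fixed $n$ and no outside option, offer-sets of a single size therefore suffice.

### 5.2. Two special cases

A boundary type $(\omega_0,\theta)$ of JSV considers only the options that maximize $\theta^\top z$. It chooses among them by the logit model $\omega_0$. In this subsection, a no-purchase option, if present, has feature vector $0$.

**Corollary 1 (Latent classes and consideration sets).** *Suppose that $Q$ has $K$ types with arbitrary weights, each of one of the following kinds:*

*(a) a logit type with $\|\omega\|\le B$;*

*(b) a boundary type with $\|\theta\|=1$, where $\theta^\top z$ has a density bounded by $B$;*

*(c) a boundary type with $\|\theta\|=1$ and $\|\omega_0\|\le B$, where distinct values of $\theta^\top z$ on $\mathrm{supp}(\mu)\cup\{0\}$ differ by at least $1/B$.*

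*Then error $\varepsilon$ is achieved with $(DnBK/\varepsilon)^{O(1)}$ observations and operations.*

Case (c) includes conjunctive screening rules on binary attributes, which JSV highlight. For features in $[0,1]^D$, rescaled to the unit ball, such a rule has a gap of at least $1/D$.

**Corollary 2 (Nonparametric factor models).** *Suppose that all customers are logit types with $\|\omega\|\le B$. Suppose also that their tastes have an arbitrary distribution on a union of $K$ unknown subspaces of dimension $r\ge1$. Then error $\varepsilon$ is achieved with $(DK)^{O(1)}(nB/\varepsilon)^{O(r)}$ observations and operations.*

### 5.3. Necessity of the assumptions

In *learning parity with noise* (LPN), a secret $s\in\{0,1\}^d$ is chosen uniformly. A sample consists of a uniform $a\in\{0,1\}^d$ and the bit $s^\top a \bmod 2$, flipped with probability $1/4$. The LPN assumption states that no randomized polynomial-time algorithm recovers $s$ from such samples with probability at least $1/2$ (Blum et al. 1993).

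**Theorem 2 (Computational barriers).** *Consider logit types with $\|\omega\|\le B$ and no outside option. Under the LPN assumption, no algorithm achieves error $\varepsilon$ in any of the following settings:*

*(a) offer-sets are pairs of independent products, $Q$ has $K$ types, and the time is $(DBK/\varepsilon)^{O(1)}$;*

*(b) offer-sets are triples of independent products, $Q$ is unrestricted, and the time is $(DB/\varepsilon)^{O(1)}$;*

*(c) offer-sets are exchangeable triples, $Q$ has $K$ types, and the time is $(DBK/\varepsilon)^{O(1)}$.*

*In (a) and (b), $\mu$ can be taken uniform on $\{0,1/\sqrt D\}^D$.*

Each construction has at most $2^D$ candidate models. Polynomially many observations would therefore suffice given unlimited computation. Together with Theorem 1, part (a) shows that three is the smallest offer-set size at which latent class logit demand is efficiently learnable for all feature distributions.

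## 6. Conclusions

The difficulty of finding customer types does not prevent efficient prediction of demand. With randomly assembled offer-sets that include triples, eigenvector computations suffice, whatever the distribution of the features. For the design of choice experiments, a third product can thus turn an intractable learning problem into a tractable one.

We leave open whether the dependence on $B$ can be removed, and whether forced-choice triples can be avoided when $n$ is large. Reducing the exponents to a practical range is another open problem.

## Appendix A: Proofs of theoretical results

### A.1. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Condition on the type and on $R_1=q$, which is uniform. Almost surely, $y=1$ exactly when $R_0,R_2,\dots,R_n\le q$. Given the type, the pairs $(z_j,R_j)$ and the variable $R_0$ are independent. The two blocks of $m$ products contribute the two inner products. The remaining products contribute $q^{n-1-2m}$, and the no-purchase option contributes $p_0(q)$. □

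We will use a second description of the threshold functions. Let $U'$ be the tagged utility of an independent product, with percentile $R'$, and set
$$H(z)=\Pr(U\le U'\mid\text{type},U',z).\tag{3}$$
Then $H=h_{R'}$. Given the type, $H$ therefore has the law of $h_q$ with $q$ uniform. As a function of $(\text{type},U',z)$, the expression (3) does not involve $\mu$.

**Proposition 1.** For (i), take the span of the functions $h_q$ over all types and over a grid of $\lceil1/\eta\rceil$ equally spaced values of $q$. Then apply (1).

For (ii), write $r=\eta^{3/2}/(32B)$ and $s=\eta/(8B)$. Let $U^c$ be the utility under the nearest center, with the same product, shock, and tag as $U$. Then $\mathbb E(U-U^c)^2\le2r^2$.

Replacing $U$ by $U^c$ changes the event in (3) only if $|U-U'|\le|U-U^c|$. This has probability at most $Bs+2r^2/s^2=\eta/4$. So $H$ is within root mean square distance $\sqrt\eta/2$ of a threshold function of a center. By (1), that function is within $\sqrt\eta/2$ of one of $\lceil4/\eta\rceil$ grid functions for that center. □

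### A.2. Proof of Theorem 1: Polynomial-time learning

In Steps 1–5, the products are drawn from a known distribution $\nu$ that is uniform on a finite list. All percentiles, norms, and operators refer to $\nu$. We use the following notation:

- $\mathbb E_0$ is expectation over a type drawn from $Q_0$.
- $\tau$ is the sum of the eigenvalues of $\rho_{Q_0}$ after the $K$ largest.
- $\Delta(s)=\Pr(|U-U'|\le s)$ under $Q_0$.

Subspaces are real. A complex function is projected by projecting its real and imaginary parts.

**Step 1: compression.**

**Lemma 2.** *Let $d=\dim W$. With probability at least $1-d^2L^2/N$, the form (2) is at most $3/L$ at every unit vector of $W$ orthogonal to $\mathsf{Compress}(W)$.*

*Proof.* Let $\Gamma$ be the true matrix and $\hat\Gamma$ its estimate. The two blocks of products are independent and the basis is orthonormal. Each sampled entry therefore has second moment at most one. Thus $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le d^2/N$, and $\|\hat\Gamma-\Gamma\|_{\rm op}\le1/L$ with the stated probability.

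Since $\Gamma\succeq0$ and $\mathrm{tr}\,\Gamma\le1$, we have $\lambda_{L+1}(\Gamma)\le1/L$. Weyl's inequality gives $\lambda_{L+1}(\hat\Gamma)\le2/L$. Hence $\Gamma\preceq (3/L)I$ on the discarded subspace. □

Through Step 5, assume that this conclusion holds for every call.

**Step 2: threshold functions control waves.** For a linear type, define
$$e_\xi(z)=\mathbb E[e^{i\xi U}\mid\text{type},z]=\varphi(\sigma\xi)\,e^{i\xi\theta^\top z},$$
where $\varphi$ is the characteristic function of the centered Gumbel law. Its squared modulus is $\pi t/\sinh(\pi t)$, which is positive and decreasing in $|t|$.

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto a real subspace. For every linear type, every $J\ge1$, and every $|\xi|\le J$,*
$$\|\Pi e_\xi\|^2\le200\,J\Big(\int_0^1\|\Pi h_q\|^2dq\Big)^{1/4}.$$

*Proof.* Let $\phi$ be a real unit vector in the subspace. Put $a=\max_q|\langle h_q,\phi\rangle|\le1$, and let $q^*$ attain the maximum. By (1) and $h_0=0$, we have $q^*\ge a^2$. Again by (1), $|\langle h_q,\phi\rangle|\ge a/2$ on the interval $[q^*-a^2/4,\,q^*]$. Therefore
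$$\int_0^1\|\Pi h_q\|^2dq\ge\int_0^1\langle h_q,\phi\rangle^2dq\ge(a/2)^4.\tag{4}$$

For real $t$, the event $\{U\le t\}$ almost surely equals $\{R\le \Pr(U\le t)\}$. So $|\mathbb E[\phi(z)\mathbf 1\{U\le t\}]|\le a$. Also $|\mathbb E\phi|\le a$, because $h_1=1$.

Let $\bar U$ be $U$ clipped to $[-A,A]$. Then
$$e^{i\xi\bar U}=e^{i\xi A}-\int_{-A}^Ai\xi e^{i\xi t}\,\mathbf 1\{U\le t\}\,dt .$$
Since $\Pr(|U|>A)\le3/A^2$, the Cauchy–Schwarz inequality gives
$$|\langle e_\xi,\phi\rangle|\le a+2AJa+2\sqrt3/A .$$
Take $A=(Ja)^{-1/2}$, or let $A\to\infty$ if $a=0$. This yields $|\langle e_\xi,\phi\rangle|^2\le49Ja$.

Apply this bound and (4) with $\phi$ in the direction of the real part of $\Pi e_\xi$, and then of the imaginary part. Adding the two results proves the lemma. □

For the remark in Section 5.1, note that $q\ge a^2/4$ on the interval used in (4). With the weight $q^{n_0-3}$ from (2) inserted in the integral, the lemma therefore holds with exponent $1/(2n_0-2)$ in place of $1/4$. The weighted operator is dominated by $\rho_{Q_0}$. The rest of the proof is unchanged, apart from the corresponding exponent in $\tau_0$ below.

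**Step 3: continuation in frequency.** Put $\zeta^2=200J(6K/L+\tau)^{1/4}$.

**Lemma 4.** *If $M\ge J^2$ and $|\xi|\le J$, then*
$$\big(\mathbb E_0\,\mathrm{dist}(e_\xi,V_M)^2\big)^{1/2}\le J^2/M+2M\zeta .$$

*Proof.* Let $\Pi_k$ project onto the orthogonal complement of $V_k$ in $W_k$. Since $\beta\le1/2$, we have $\rho_{Q_0}\preceq2\rho_Q$. By Lemma 2, every eigenvalue of $\Pi_k\rho_{Q_0}\Pi_k$ is at most $6/L$. Its $i$th eigenvalue is also at most the $i$th eigenvalue of $\rho_{Q_0}$. Hence
$$\mathbb E_0\int_0^1\|\Pi_kh_q\|^2dq=\mathrm{tr}(\Pi_k\rho_{Q_0}\Pi_k)\le6K/L+\tau .$$
Lemma 3 and Jensen's inequality now give
$$\mathbb E_0\|\Pi_ke_{\xi'}\|^2\le\zeta^2\qquad\text{for all }|\xi'|\le J.\tag{5}$$

Fix a type. Write $u=\xi/M$ and $X=\theta^\top z\in[-1,1]$, and let $d_k=\mathrm{dist}(e_{ku},V_k)$. Since $e_0=1$, we have $d_0=0$. The monotonicity of $|\varphi|$ shows that
$$e_{ku}=\kappa\, e^{iuX}e_{(k-1)u}\quad\text{for a scalar }\kappa\text{ with }|\kappa|\le1 .$$

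Let $v$ be the projection of $e_{(k-1)u}$ onto $V_{k-1}$. The real and imaginary parts of $\kappa(1+iuX)v$ lie in $W_k$. Pointwise,
$$|e^{iuX}-1-iuX|\le u^2/2,\qquad|1+iuX|\le1+u^2/2,\qquad |e_{(k-1)u}|\le 1 .$$
It follows that
$$d_k\le\mathrm{dist}(e_{ku},W_k)+\|\Pi_ke_{ku}\|\le(1+u^2/2)\,d_{k-1}+u^2/2+\|\Pi_ke_{ku}\| .$$
Take root mean squares over types and use (5). Since $(1+u^2/2)^M\le e^{1/2}<2$, iterating gives the bound $2M(u^2/2+\zeta)\le J^2/M+2M\zeta$. □

**Step 4: from waves back to threshold functions.**

**Lemma 5.** *Let $J\ge1$ be an integer, and let $M\ge J^2$, $A\ge2$, and $0<s\le1$. Then*
$$\Big(\mathbb E_0\int_0^1\mathrm{dist}(h_q,V)^2dq\Big)^{1/2}\le\gamma:=(2J+1)\Big(\frac{J^2}M+2M\zeta\Big)+\frac{2A}{Js}+\sqrt{\Delta(s)}+\frac{\sqrt6}A .$$

*Proof.* Consider the $4A$-periodic function equal to 1 on $(-2A,0]$ and to 0 on $(0,2A]$. Let
$$\psi(x)=\sum_{|\ell|\le J}c_\ell\, e^{i\xi_\ell x},\qquad\xi_\ell=\frac{\pi\ell}{2A},$$
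be its Fejér mean. We have $0\le\psi\le1$, $|c_\ell|\le1$, and $|\xi_\ell|\le J$.

The Fejér kernel has mass at most $2A/(Js)$ outside $[-s,s]$. So $|\psi(x)-\mathbf 1\{x\le0\}|\le2A/(Js)$ whenever $s<|x|\le A$. Since $\mathbb E(U-U')^2\le6$,
$$\mathbb E\big(\psi(U-U')-\mathbf 1\{U\le U'\}\big)^2\le\big(2A/(Js)\big)^2+\Delta(s)+6/A^2 .$$

Condition on $(\text{type},U',z)$, which cannot increase the mean square. The indicator becomes the function $H$ of (3). The term $\psi(U-U')$ becomes $\sum_\ell c_\ell e^{-i\xi_\ell U'}e_{\xi_\ell}$. Apply Lemma 4 to each of its $2J+1$ terms. □

**Step 5: from threshold functions to demand.** Fix $\delta\in(0,1)$, and put $\gamma'=\gamma+\sqrt{6/(L\delta)}$. Let $g^0$ denote the choice probabilities under $Q_0$.

**Lemma 6.** *We have $\mathrm{dist}(g^0_1,Z)\le\sqrt{3\delta}+(n+1)\gamma'/\delta$.*

*Proof.* Draw a type from $Q_0$ and an independent uniform $q$. For a real function $a$ that depends on this draw, define the seminorm
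$$[a]=\sup_{\|\phi\|=1}\big(\mathbb E\langle a,\phi\rangle^2\big)^{1/2},$$
where the supremum is over nonrandom $\phi$. It satisfies $\|\mathbb Ea\|\le[a]\le(\mathbb E\|a\|^2)^{1/2}$.

If $\|b\|\le1$ always, then $[a\otimes b]\le[a]$, even when $a$ and $b$ are dependent. To see this, write a unit vector as $\phi=\sum_i\phi_i\otimes w_i$ with orthonormal $w_i$. Then $\langle a\otimes b,\phi\rangle^2\le\sum_i\langle a,\phi_i\rangle^2$ and $\sum_i\|\phi_i\|^2=1$.

Let $\Pi_Y$ project onto $Y$, and put $\Pi_Y^\perp=I-\Pi_Y$. We have the identity
$$\Pi^\perp_{Y\otimes Y'}(a\otimes b)=\Pi_Y^\perp a\otimes b+\Pi_Ya\otimes\Pi_{Y'}^\perp b .$$
For $\|a\|,\|b\|\le1$, it gives
$$[\Pi^\perp_{Y\otimes Y'}(a\otimes b)]\le[\Pi_Y^\perp a]+[\Pi_{Y'}^\perp b].\tag{6}$$

Let $F(q)=q^{n-1}p_0(q)$, and define
$$\chi(q)=\mathbf 1\{F(q)\ge\delta,\ q\le1-\delta\},\qquad a_m=\chi(q)\,h_q^{\otimes m}.$$
Lemma 5 gives $[\Pi_V^\perp a_1]\le\gamma$.

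The form (2) at $\phi$ is at least $(\delta/2)\,\mathbb E\langle a_m,\phi\rangle^2$. By Lemma 2, the part of $a_m$ discarded in forming $Y_m$ has seminorm at most $\sqrt{6/(L\delta)}$. Since $a_m=a_{m-1}\otimes a_1$, induction with (6) yields $[\Pi_{Y_m}^\perp a_m]\le m\gamma'$ for $m\le m^*$.

Now set
$$b=\chi(q)\,p_0(q)\,(h_{q+\delta}-h_q),\qquad\tilde g=\delta^{-1}\,\mathbb E[b\otimes a_{n-1}].$$
Lemma 5 gives $[\Pi_V^\perp b]\le2\gamma$. Applying (6) across the factors of $Z$, we obtain $\mathrm{dist}(\tilde g,Z)\le(n+1)\gamma'/\delta$.

It remains to compare $\tilde g$ with $g_1^0$. Let $R_*=\max(R_0,R_2,\dots,R_n)$. Given the type, its distribution function is $F$. By the definition of $h_q$, we have $\tilde g(S)=\mathbb E[I_*\mid S]$, where
$$I_*=\frac1\delta\int_0^1\chi(q)\,\mathbf 1\{\max(R_*,R_1-\delta)\le q<R_1\}\,dq .$$
Clearly $0\le I_*\le\mathbf 1\{R_1>R_*\}$. The upper bound is attained unless one of the following events occurs:
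$$R_*<R_1<R_*+\delta,\qquad R_1>1-\delta,\qquad F(R_*)<\delta .$$
Each has probability at most $\delta$. Thus $g_1^0-\tilde g$ takes values in $[0,1]$ and has mean at most $3\delta$. Its norm is at most $\sqrt{3\delta}$. □

Let $g^1$ denote the choice probabilities under $Q_1$. Symmetry and $\sum_j(g^1_j)^2\le1$ give $\|g_1^1\|\le n^{-1/2}$.

Line 5 of Algorithm 1 estimates at most $L^4$ coefficients without bias, each with variance at most $1/N$. Its data are independent of $Z$. The final projection cannot increase the error. By symmetry in $j$, given successful compressions,
$$\mathrm{err}(\hat g)\le\beta+\sqrt n\,\Big(\sqrt{3\delta}+\frac{(n+1)\gamma'}{\delta}+\frac{L^2}{\sqrt N}\Big).\tag{7}$$

**Step 6: parameters and the unknown distribution.** Let $c>0$ be a small absolute constant. Choose, in this order,
$$\delta=\frac{(c\varepsilon)^2}n,\qquad\gamma_0=\frac{c\varepsilon\delta}{n^{3/2}},\qquad A=\frac1{\gamma_0},\qquad s=\frac{(c\varepsilon\gamma_0)^2}B,\qquad J=\Big\lceil\frac A{s\gamma_0}\Big\rceil,\qquad M=\Big\lceil\frac{J^3}{\gamma_0}\Big\rceil,$$
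$$\tau_0=\Big(\frac{\gamma_0^2}{J^3M^2}\Big)^4,\qquad L=\Big\lceil\frac K{\tau_0}\Big\rceil,\qquad N=\Big\lceil\frac{n(M+n)(D+1)^2L^6}{(c\varepsilon)^2}\Big\rceil .$$
The number $\tau_0$ is bounded below by a fixed power of $\varepsilon/(nB)$. Choose $C$ so that $\eta\le(c\varepsilon)^2\tau_0$.

Call $\nu$ *good* if $\Delta(s)\le\gamma_0^2$ and $\tau\le\tau_0$. For good $\nu$, we have $JM\zeta=O(\gamma_0)$ and hence $\gamma'=O(\gamma_0)$. The right side of (7) is then $\beta+O(c\varepsilon)$. There are at most $M+n$ compressions, each in dimension at most $(D+1)L^2$. By Lemma 2, they all succeed except with probability at most $(c\varepsilon)^2$.

Let $T\le n(N(M+n)+1)$ be the number of product slots in the training data and the test offer-set. Take the list of Section 4.1 to have length $P=\lceil(T^2+2K+2)/\eta\rceil$. After shuffling, it consists of independent draws from $\mu$. Given the list, the $T$ slots occupy uniformly random distinct positions.

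This experiment is within total variation distance $T^2/P\le(c\varepsilon)^2$ of one in which the positions are drawn independently. The latter is exactly the setting of Steps 1–5, with $\nu$ uniform on the list. The target $g$, as a function of the features, is the same in both experiments.

We next show that $\nu$ is usually good. Two independent positions coincide with probability $1/P$. Otherwise they hold independent draws from $\mu$. Hence
$$\mathbb E\,\Delta(s)\le Bs+1/P\le2(c\varepsilon\gamma_0)^2 .$$

By the rank assumption, there are at most $K$ orthonormal functions $w_\ell$ in $L^2(\mu)$ that approximate $H$ with mean square error at most $\eta$. The coefficients $\alpha_\ell=\langle H,w_\ell\rangle_\mu$ satisfy $\sum_\ell\alpha_\ell^2\le1$. Use the same approximation $\sum_\ell\alpha_\ell w_\ell$ on the list.

When $z$ and $U'$ come from distinct positions, the expected squared error is at most $\eta$. When they come from the same position, it is at most $2+2\,\mathbb E\sum_\ell w_\ell(z)^2\le2+2K$. Therefore
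$$\mathbb E\,\tau\le\eta+(2K+2)/P\le2(c\varepsilon)^2\tau_0 .$$
By Markov's inequality, $\nu$ is good except with probability at most $4(c\varepsilon)^2$.

The squared prediction error never exceeds 2, and the exceptional events have total probability $O(c^2\varepsilon^2)$. So $\mathrm{err}(\hat g)\le\beta+O(c\varepsilon)$, which is at most $\beta+\varepsilon$ for small $c$. All of $M,L,N$, and $P$ are $(DnBK/\varepsilon)^{O(1)}$. □

### A.3. Proofs of Corollaries 1 and 2

**Corollary 1.** A population of types of kinds (a) and (b) has resolution $2B$. In case (b), ties have probability zero, so $\omega_0$ is irrelevant. For these two kinds, apply Theorem 1 and Proposition 1(i).

Replace each type of kind (c) by the logit type $\omega_0+B(2B+x)\theta$, where $x=C'DnBK/\varepsilon$. This type chooses outside the consideration set with probability at most $ne^{-x}$. Conditional on choosing inside it, the type has the correct choice probabilities.

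The modified model is learned to error $\varepsilon/2$ from $x^{O(1)}$ observations. The law of these observations, and the target, differ from the true ones by at most $x^{O(1)}e^{-x}$ in total variation. For a large absolute constant $C'$, this adds at most $\varepsilon/2$ to the error. □

**Corollary 2.** Represent each type as $(\omega/B,1/B)$. The unit ball of an $r$-dimensional subspace has a net of radius $\eta^{3/2}/(32B)$ with at most $(96B/\eta^{3/2})^r$ points. Apply Proposition 1(ii) and Theorem 1. □

### A.4. Proof of Theorem 2: Computational barriers

We use features in $\{0,1\}^D$. Rescaling them to the unit ball multiplies $B$ by $\sqrt D$. In this section, $s$ is the LPN secret, and *negligible* means $e^{-\Omega(d)}$.

In each setting, we construct a model whose parameters are polynomial in $d$ and that has two properties.

1. An observation can be simulated in polynomial time from LPN samples, up to negligible total variation distance.
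2. There is an event $\mathcal E$ of constant probability on offer-sets, under which the offer-set determines a uniform $a\in\{0,1\}^d$. The offer-set is easy to sample given $\mathcal E$ and $a$. Up to negligible errors, $g_1$ equals a known constant if $s^\top a$ is odd, and exceeds that constant by at least $1/(600d^3)$ if $s^\top a$ is even.

These properties suffice. Run the supposed learner with $\varepsilon=d^{-4}$. By Markov's inequality, thresholding $\hat g_1$ computes the parity of $s^\top a$ for a uniform $a$, with error probability $O(d^{-2})$. Comparing $a$ with the vector obtained by flipping its $i$th bit reveals $s_i$. A union bound over $2d$ predictions recovers $s$ with probability $1-O(1/d)$, contradicting the LPN assumption.

**(a) Pairs.** Write $z=(b,a)$ with $b\in\{0,1\}$ and $a\in\{0,1\}^d$. Take $K=4d$ equally likely types
$$\omega_i=(-1)^i\,d\,\big(\tfrac12-i,\ s\big),\qquad-2d\le i\le2d-1 .$$
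Put $x=b_1-b_2$ and $\ell=s^\top(a_1-a_2)\in[-d,d]$. Then
$$g_1=\frac12+\frac1{2K}\sum_i(-1)^i\tanh\Big(\frac d2\big(\ell-(i-\tfrac12)x\big)\Big).$$

If $x=0$, the sum vanishes. If $x=1$, each hyperbolic tangent is negligibly far from the sign of its argument. The sum of the signed terms is $2\sum_{i\le\ell}(-1)^i=2\cdot\mathbf 1\{\ell\text{ even}\}$. The case $x=-1$ follows by symmetry. So, up to negligible error,
$$g_1=\frac12+\frac xK\,\mathbf 1\{s^\top(a_1\oplus a_2)\text{ is even}\}.$$
This gives property 2, with $\mathcal E=\{x=1\}$ and $a=a_1\oplus a_2$.

For property 1, take an LPN sample $(a,u)$. Draw $a_1,b_1,b_2$ uniformly, and set $a_2=a_1\oplus a$. Report $y=1$ with probability $\frac12+\frac xK(\frac32-2u)$. The conditional mean of $\frac32-2u$ is 1 for even parity and 0 for odd parity, as required.

**(b) Unrestricted populations.** Write $z=(c,b,a)$ with $c,b\in\{0,1\}$. Let $w_1,\dots,w_d$ be independent, with
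$$\Pr(w_i=m)\propto e^{-m^2/(2d^2)}\quad\text{on the integers } m\equiv s_i \pmod 2 .$$
Let $Q_s$ be the law of $\omega=d\,(-d^4,\tfrac12,w)$, conditioned on $\max_i|w_i|\le d^2$. This conditioning has a negligible effect, and we ignore it in the Fourier computations. The population is $Q=0.01\,Q_s+0.99\,\delta_{0}$, where the type $\omega=0$ chooses uniformly.

Except with negligible probability, all eight patterns in $\{0,1\}^3$ occur among the columns $(a_{1i},a_{2i},a_{3i})$. Assume that they do.

**Claim.** *Up to negligible total variation distance, the law of $(w^\top a_1,w^\top a_2,w^\top a_3)$ depends on $s$ only through the three parities $s^\top a_j \bmod 2$.*

*Proof.* By Poisson summation, the characteristic function of $w_i$ is proportional to $\sum_{k\in\mathbb Z}(-1)^{ks_i}e^{-d^2(t-\pi k)^2/2}$. Let $k(t)$ be the integer nearest to $t/\pi$. Uniformly in $t$, the characteristic function is negligibly far from
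$$(-1)^{k(t)s_i}\,e^{-d^2(t-\pi k(t))^2/2}.$$
The joint characteristic function at $(t_1,t_2,t_3)$ is the product over $i$ of these functions, evaluated at $\sum_jt_ja_{ji}$.

If some $t_j$ is farther than $1/2$ from $\pi\mathbb Z$, the product is negligible, because some column has a 1 only in position $j$. Otherwise $k(\sum_jt_ja_{ji})=\sum_jk(t_j)a_{ji}$ for every $i$, since $3/2<\pi/2$. In that case $s$ enters only through the sign $(-1)^{\sum_jk(t_j)s^\top a_j}$.

By Fourier inversion, two secrets with the same three parities give negligibly different point probabilities. All but a negligible part of the mass lies on $O(d^9)$ points, which proves the claim. □

For property 1, take three LPN samples $(a_j,u_j)$ and draw the bits $b_j,c_j$ uniformly. For each $p\in\{0,1\}^3$, choose a vector $s^p$ whose three parities are $p$. Simulate the choice $y_p$ of a customer drawn from $Q_{s^p}$.

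Let $\lambda_p$ be the product over $j$ of $3/2$ if $p_j=u_j$, and of $-1/2$ otherwise. Then $\sum_p\lambda_p=1$ and $\sum_p|\lambda_p|=8$. Given the vectors $a_j$, the mean of $\lambda_p$ is 1 at the true parities and 0 elsewhere. Report product $j$ with probability
$$0.33+0.01\sum_p\lambda_p\,\mathbf 1\{y_p=j\}.$$
These numbers are nonnegative and sum to one. By the claim, their conditional means given the offer-set are negligibly far from $g_j$.

For property 2, let $\mathcal E$ be the event that $(c_1,c_2,c_3)=(0,0,1)$ and $(b_1,b_2)=(1,0)$. Put $a=a_1\oplus a_2$ and $X=w^\top(a_1-a_2)$. On $\mathcal E$, except with negligible probability, a customer from $Q_s$ rejects product 3 and takes product 1 exactly when $X\ge0$. The variable $X$ is symmetric, so up to negligible error
$$g_1=0.335+0.005\,\Pr(X=0).$$

If $s^\top a$ is odd, then $X$ is odd and $\Pr(X=0)=0$.

If $s^\top a$ is even, the claim lets us replace $s$ by a vector supported on columns with patterns $(1,1,0)$ and $(0,0,1)$. Every coordinate that contributes to $X$ then has $s_i=0$, so $X$ has a nonnegative characteristic function. Its most likely value is therefore 0. Since $|X|\le d^3$ except with negligible probability, $\Pr(X=0)\ge1/(3d^3)$ for large $d$.

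**(c) Exchangeable triples.** Use the types of part (a). Draw a pair conditioned on $x=1$, and fill three slots by independent uniform draws from that pair. Every type has a systematic utility gap of at least $d/2$ between the two products.

When both products appear, the customer therefore takes a uniformly random copy of the one she would take from the pair, up to negligible error. When only one appears, she takes a uniformly random slot. Property 1 follows from part (a). Property 2 holds with $\mathcal E$ the event that the triple is $(z_1,z_2,z_2)$. □
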